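\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tlO}{\tilde{\mathcal{O}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\ext}{\Psi_{\mathrm{ext}}}
\newcommand{\sw}{\Psi_{\mathrm{sw}}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bf V-Learning Without Pessimism---A Short Proof\\
of Its Guarantees for Multiagent RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
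\maketitle

\begin{abstract}
V-learning is a decentralized algorithm that learns equilibria of episodic Markov
games from a number of episodes governed by the largest individual action set. Its
standard analysis traps the value of the output policy between the optimistic
estimate kept by the algorithm and a pessimistic estimate built for the proof. This
paper proves the guarantees of Jin, Liu, Wang and Yu without the pessimistic
estimate. The true value of the output policy evolves by the same averaging rule as
the algorithm's estimate, and their difference, weighted by the visit count, is a
potential that telescopes.

One argument covers coarse correlated and correlated equilibria, for the original
algorithm and any bandit subroutine with small weighted regret. Zero-sum Nash
equilibria follow at once. A second short argument proves both of the bandit bounds
needed for explicit rates. The only concentration result we quote is the
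Azuma--Hoeffding inequality.
\end{abstract}

\section{Introduction}

In a Markov game with $m$ players, the number of joint actions is exponential in
$m$. Jin, Liu, Wang and Yu \cite{JLWY} showed that learning an equilibrium need not
incur this cost. Suppose the game has $H$ steps, $S$ states and at most $A$ actions
per player, and that each player runs V-learning on her own. Then
$\tlO(H^5SA/\epsilon^2)$ episodes yield an $\epsilon$-approximate coarse correlated
equilibrium (CCE), or an $\epsilon$-approximate Nash equilibrium if the game is
two-player zero-sum. For a correlated equilibrium (CE), $\tlO(H^5SA^2/\epsilon^2)$
episodes suffice.

The main difficulty in the proof is that \emph{the output policy is never played
during training}. It is a non-Markov mixture assembled afterwards, so the rewards
collected in training do not directly measure its value. The standard solution is to
construct a second, pessimistic value estimate, prove by induction that it is a lower
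confidence bound at every state and time, and then bound its distance from the
optimistic estimate.

A second difficulty is that the bandit subroutine must have small \emph{weighted}
regret with high probability. In \cite{JLWY} this takes one analysis for external
regret and another for swap regret. The simplest earlier treatment that we know of
\cite{MYZB} avoids the weights by changing the algorithm, and it keeps the
pessimistic estimate. This leads to the following question:
\begin{center}
\textbf{Can V-learning itself be analyzed directly, with no second value estimate?}
\end{center}

\begin{table}[t]
\renewcommand{\arraystretch}{1.35}
\centering
\caption{\label{tab}The two proofs compared. The original proof carries out each part
once for CCE and once for CE. Here each part is done once.}
\begin{tabular}{|p{2.7cm}|p{6.3cm}|p{5.4cm}|}
\hline
\textbf{Part} & \textbf{Jin et al.\ \cite{JLWY}} & \textbf{This paper}\\ \hline\hline
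Value of a deviation & Induction over best responses to non-Markov continuation
policies & A supermartingale along one episode\\ \hline
Value of the output policy & Pessimistic estimate, lower confidence lemma, and
regrouping of the unrolled difference of the two estimates & A telescoping identity
and an unweighted martingale sum\\ \hline
Bandit subroutines & Two three-term regret decompositions, with seven lemmas & One
theorem on exponential weights\\ \hline
\end{tabular}
\end{table}

We show that it can (see Table \ref{tab}). Fix a state and a step, let $N$ be the
number of visits so far, and let $\Delta$ be the algorithm's estimate without its
current bonus, minus the true value of the output policy built from the data so far.
Both terms are running averages with the same learning rate. As a result, a new visit
changes the potential $(1+N/H)\Delta$ by exactly
\[
(1+1/H)\cdot\big(\text{estimation error at the next state}
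+\text{martingale difference}\big)-\Delta .
\]
Summing over visits bounds the total error at one step by the total error at the
next. The martingale differences enter with equal weights, so they can be summed over
all states at once, and no lower confidence bound is needed at any individual state.

The proof applies to the unmodified algorithm and output policy, to history-dependent
deviations, and to a black-box bandit subroutine. It gives Theorems 4--7 of
\cite{JLWY} with the same rates and uses no lemma from that paper. The monotonic
variant in their Section 6 is a different algorithm, and we do not treat it.

\subsection{Related work}

\paragraph{V-learning.} The algorithm and its output policy are due to Bai, Jin and
Yu \cite{BJY} for zero-sum games. They were extended to general-sum games
independently in \cite{JLWY,SMB,MB}. Mao, Yang, Zhang and Ba\c{s}ar \cite{MYZB}
restart the bandits in geometrically growing stages, which lets them use unweighted
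regret bounds. Their analysis retains the lower confidence estimates, as does its
recent extension to aggregative games \cite{HMCJ}. Wang, Liu, Bai and Jin \cite{WLBJ}
need no such estimates, but they study a different algorithm, which replays its
candidate output policies during training. Our one-step optimism inequality is the
one underlying \cite{BJY,JLWY}.

\paragraph{Single-agent RL.} Comparing an optimistic estimate with the true value of
the policy being played is standard in regret analysis \cite{AOM,JABJ}. The learning
rate, the loss of a factor $1+1/H$ per step and the final summation of bonuses come
from the analysis of Q-learning in \cite{JABJ}. Our telescoping identity is an exact,
finite form of the weight identity in their Lemma 4.1. What we add is its application
to the true value of a policy that is \emph{not} being played.

\paragraph{Adversarial bandits.} Our bandit proof combines known ideas. Running
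exponential weights over a class of maps and playing a fixed point goes back to
\cite{GJ,SL}. For the class of all maps this is the construction of \cite{BM}, and it
was used with implicit exploration in \cite{BJMSY}. The implicit-exploration identity
and exponential moment bound are from Neu \cite{Neu}. The use of Jensen's inequality
to handle decreasing step sizes follows Chernov and Zhdanov \cite{CZ}.

\section{Preliminaries}

An episodic Markov game has $m$ players, $H$ steps, a state space $\cS$ of size $S$,
and an initial state $s_1$. Player $j$ has an action set $\cA_j$ of size $A_j$. We
put $A=\max_jA_j$ and assume $A\ge2$, since otherwise there is nothing to learn. At
step $h$ the players see $s_h$ and simultaneously choose a joint action $\bm a_h$.
Player $j$ receives $r_{j,h}(s_h,\bm a_h)\in[0,1]$, and $s_{h+1}$ is drawn from
$\P_h(\cdot|s_h,\bm a_h)$.

\paragraph{Policy, value function.} A joint policy $\pi$ recommends an action to each
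player as a function of the history $\tau_h=(s_1,\bm a_1,\dots,s_h)$ and a random
seed, which may be shared across players and steps. It is a \emph{product} policy if
the players use independent seeds. We write $J_j(\pi)$ for the expected total reward
of player $j$.

\paragraph{Best response and strategy modification.} For a given action set, let
$\sw$ be the class of all maps from that set to itself, and let $\ext$ be the class
of constant maps. Throughout, $\Psi$ denotes one of these two classes, and
$\psi\diamond\theta$ is the law of $\psi(a)$ when $a\sim\theta$.

In a \emph{$\Psi$-deviation} $\phi$, player $j$ picks a map $\psi_h\in\Psi$ at each
step as a function of $\tau_h$, and plays $\psi_h(a)$ when she is recommended $a$. We
denote the resulting joint policy by $\phi\diamond\pi$. The $\sw$-deviations are the
strategy modifications of \cite{JLWY}. The $\ext$-deviations are the deterministic
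policies that ignore the recommendation, and they include a best response.

\subsection{Learning objectives}

\begin{definition}[Equilibria]
For a joint policy $\pi$, let
\[
\Gap_\Psi(\pi)=\max_{j\in[m]}\max_{\phi}\,[J_j(\phi\diamond\pi)-J_j(\pi)],
\]
where $\phi$ ranges over the $\Psi$-deviations of player $j$. We call $\pi$ an
$\epsilon$-approximate \textbf{CCE} if $\Gap_{\ext}(\pi)\le\epsilon$, and an
$\epsilon$-approximate \textbf{CE} if $\Gap_{\sw}(\pi)\le\epsilon$. An
$\epsilon$-approximate \textbf{Nash equilibrium} is an $\epsilon$-approximate CCE
that is a product policy.
\end{definition}

We fix the number of episodes $K$ and a failure probability $\delta\in(0,1)$, and set
\[
\iota=\log(mHSAK/\delta),\qquad \sigma_t=\sqrt{2H^3\iota/t}.
\]

\section{V-Learning Algorithm}

This section recalls the algorithm of \cite{JLWY}. Its learning rate and the
associated weights are
\[
\alpha_t=\frac{H+1}{H+t},\qquad \alpha_t^i=\alpha_i\prod_{l=i+1}^t(1-\alpha_l).
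\]
The \emph{running average} of a sequence $x_1,x_2,\dots$ is defined by $\bar x_0=0$
and
\begin{equation}\label{eq:avg}
\bar x_t=(1-\alpha_t)\bar x_{t-1}+\alpha_tx_t=\sum_{i=1}^t\alpha_t^ix_i .
\end{equation}

\subsection{Training algorithm}

For every pair $(s,h)$, player $j$ keeps a counter $N_h(s)$, initially $0$, and an
estimate $V_h(s)$, initially $H+1-h$. We set $V_{H+1}=0$. For every $(s,h)$ she also
keeps a copy of a bandit algorithm on $\cA_j$, whose current distribution is
$\pi_{j,h}(\cdot|s)$. At step $h$ of each of the $K$ episodes she does the following,
using private randomness and bonuses $\beta_{j,t}$.
\begin{enumerate}
\item Play $a_h\sim\pi_{j,h}(\cdot|s_h)$ and observe her reward $r_h$ and the state
$s_{h+1}$. Increase $N_h(s_h)$ by one, and call its new value $t$.
\item Set $\tilde V_h(s_h)\leftarrow(1-\alpha_t)\tilde V_h(s_h)
+\alpha_t(r_h+V_{h+1}(s_{h+1})+\beta_{j,t})$, and then
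$V_h(s_h)\leftarrow\min\{H+1-h,\tilde V_h(s_h)\}$.
\item Give the action $a_h$ and the loss $1-(r_h+V_{h+1}(s_{h+1}))/H$ to the bandit
at $(s_h,h)$.
\end{enumerate}
The initial value of $\tilde V$ is irrelevant because $\alpha_1=1$. A superscript $k$
on $V$, $N$ or $\pi$ refers to the start of episode $k$, and $k=K+1$ refers to the
end of training. When $(s,h)$ is clear from context, $k^1<k^2<\cdots$ are the episodes
that visit $s$ at step $h$.

\paragraph{Bandit subroutine.} In round $i$ of a bandit problem with $B$ actions, the
learner holds a distribution $\theta_i$ and an adaptive adversary picks
$\ell_i\in[0,1]^B$. The learner draws $a_i\sim\theta_i$ and sees a number
$\tilde\ell_i\in[0,1]$ whose conditional mean, given the past, $\ell_i$ and $a_i$, is
$\ell_i(a_i)$.

\subsection{Output policy}

The output policy $\hat\pi$ carries a \emph{pointer} $k$, initially uniform on $[K]$.
At step $h$ it observes $s_h$ and looks up $t=N_h^k(s_h)$. It draws $i\in[t]$ with
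probability $\alpha_t^i$ and moves the pointer to $k^i$, the episode of the $i$-th
visit to $(s_h,h)$. Each player $j$ then draws her action independently from
$\pi_{j,h}^{k^i}(\cdot|s_h)$. The players share the pointer through a common seed.

If $t=0$, we say that $\hat\pi$ has \emph{run out of data}, and the players act
uniformly at random for the rest of the episode. This case is left unspecified in
\cite{JLWY}, and the proof does not depend on what is played afterwards.

\section{Multiplayer General-sum Markov Games}

We need the following guarantee from the subroutine. It is Assumption 1 of
\cite{JLWY} when $\Psi=\ext$ and their Assumption 2 when $\Psi=\sw$, required here at
one confidence level only.

\begin{assumption}\label{ass}
For all $B\le A$ and $t\in[K]$, with probability at least $1-e^{-\iota}$,
\[
\mathcal R_\Psi(t):=\max_{\psi\in\Psi}\sum_{i=1}^t\alpha_t^i
\la\theta_i-\psi\diamond\theta_i,\ell_i\ra\le\xi(B,t,\iota).
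\]
Here $\xi\ge0$ is non-decreasing in $B$. Moreover,
$\sum_{t=1}^n\xi(B,t,\iota)\le\Xi(B,n,\iota)$ for $0\le n\le K$, where $\Xi$ is
concave in its second argument.
\end{assumption}

\begin{theorem}\label{thm:main}
Let the subroutine satisfy Assumption \ref{ass} for the class $\Psi$. Let $C$ be an
absolute constant, and let the bonuses satisfy, for all $j\in[m]$ and $t\in[K]$,
\begin{equation}\label{eq:bonus}
H\xi(A_j,t,\iota)+\sigma_t\ \le\ \sum_{i=1}^t\alpha_t^i\beta_{j,i}\ \le\
C\big(H\xi(A_j,t,\iota)+\sigma_t\big).
\end{equation}
If all players run V-learning for $K$ episodes, then with probability at least
$1-\delta$,
\[
\Gap_\Psi(\hat\pi)\le\cO\Big((H^2S/K)\cdot\Xi(A,K/S,\iota)+\sqrt{H^5S\iota/K}\Big).
\]
\end{theorem}

Condition \eqref{eq:bonus} is the $\Theta(\cdot)$ condition of \cite{JLWY}, with the
lower constant that optimism requires written out. The two subroutines of that paper,
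FTRL and FTRL\_swap, are recalled in Appendix \ref{app:bandit}. They give the
following rates.

\begin{corollary}\label{cor:rates}
Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item With FTRL, step size $\eta_t=\sqrt{3H\iota/(A_jt)}$ and bonus
$\beta_{j,t}=33\sqrt{H^3A_j\iota/t}$, we have
$\Gap_{\ext}(\hat\pi)\le\cO(\sqrt{H^5SA\iota/K})$.
\item With FTRL\_swap, step size $\eta_t=\sqrt{3H\iota/t}$ and bonus
$\beta_{j,t}=33A_j\sqrt{H^3\iota/t}$, we have
$\Gap_{\sw}(\hat\pi)\le\cO(A\sqrt{H^5S\iota/K})$.
\end{enumerate}
\end{corollary}

Theorem \ref{thm:main} and Corollary \ref{cor:rates} together are Theorems 6 and 7 of
\cite{JLWY}. They give the sample complexities $\tlO(H^5SA/\epsilon^2)$ for CCE and
$\tlO(H^5SA^2/\epsilon^2)$ for CE.

We remark that the step sizes in Appendices F and G of \cite{JLWY} have $\log B$ where
ours have $3\iota$. The calculation there bounds a term proportional to
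$\iota/\sqrt{\log B}$ by $\sqrt{\log B}$, and tuning with $\iota$ repairs this step.
Theorem \ref{thm:bandit} below also covers their step sizes, with $\iota$ in place of
$\sqrt\iota$ in the regret.

\section{Two-player Zero-sum Markov Games and MDPs}

A game is two-player zero-sum if $m=2$ and $r_{2,h}=1-r_{1,h}$ for all $h$. In this
case no shared seed is needed. Let $\hat\pi_1\times\hat\pi_2$ be the product policy in
which each player runs the output policy with her own independent pointer.

\begin{corollary}\label{cor:zs}
Let $\Psi=\ext$. In a two-player zero-sum game, the bounds of Theorem \ref{thm:main}
and Corollary \ref{cor:rates}(1) hold for $\Gap_{\ext}(\hat\pi_1\times\hat\pi_2)$.
When $m=1$, they hold for $\max_\pi J_1(\pi)-J_1(\hat\pi)$.
\end{corollary}

These are the Nash equilibrium and single-agent guarantees, Theorems 5 and 4 of
\cite{JLWY}. (For $m=2$, our $\iota$ includes an additive $\log 2$ that their
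statement omits.)

\section{Conclusion}

The output policy of V-learning is never played, but its value is updated by the same
rule as the estimate that the algorithm keeps. The two can therefore be compared
directly, through a potential that telescopes. This removes the pessimistic half of
the standard analysis. Working with a class of maps throughout also removes the need
to treat CCE and CE separately, both in the game and in the bandit subroutine.

\appendix

\section{Basic Lemmas}

We use the Azuma--Hoeffding inequality \cite[Lemma A.7]{CBL} in the following form.
Let $X_i\in[0,R]$ be adapted to a filtration $(\mathcal F_i)$, let $v_1,\dots,v_n$ be
fixed real numbers, and let $L>0$. Then with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:azuma}
\sum_{i=1}^nv_i\big(X_i-\E[X_i|\mathcal F_{i-1}]\big)\le
R\sqrt{\tfrac L2\textstyle\sum_iv_i^2}.
\end{equation}

\begin{lemma}\label{lem:avg}
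The running average has the following properties.
\begin{enumerate}
\item[(a)] For $t\ge1$, the weights $\alpha_t^i$ sum to one and increase in $i$, and
$\sum_i(\alpha_t^i)^2\le\alpha_t\le2H/t$. If $x$ is non-increasing, then
$x_t\le\bar x_t\le\frac1t\sum_{i\le t}x_i$. In particular,
$1/\sqrt t\le\sum_i\alpha_t^i/\sqrt i\le2/\sqrt t$.
\item[(b)] For every real sequence $x$ and every $n\ge0$,
\[
\sum_{t=0}^{n-1}\bar x_t+\Big(1+\frac nH\Big)\bar x_n
=\Big(1+\frac1H\Big)\sum_{t=1}^nx_t .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The weights sum to one because $\alpha_1=1$ and each update is a convex
combination. They increase because $\alpha_t^{i+1}/\alpha_t^i=(H+i)/i$, so the largest
is $\alpha_t^t=\alpha_t$. The lower bound on $\bar x_t$ is immediate, and the upper
bound is Chebyshev's sum inequality.

(b) The update \eqref{eq:avg} reads $(H+t)\bar x_t=(t-1)\bar x_{t-1}+(H+1)x_t$. Hence
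the potential $\Phi_t=(1+t/H)\bar x_t$ satisfies $\Phi_0=0$ and
$\Phi_t-\Phi_{t-1}=(1+1/H)x_t-\bar x_{t-1}$. Sum over $t\in[n]$.
\end{proof}

\section{Proofs for Computing CCE and CE in General-sum MGs}

In this section we prove Theorem \ref{thm:main}. Fix a player $j$ and drop her index
from rewards, estimates and bonuses. Let $s_h^k$ and $r_h^k$ be the state and her
reward at step $h$ of training episode $k$. For a triple $(s,h,k)$ with $k\in[K+1]$ we
write $t=N_h^k(s)$. Empty sums are zero.

\paragraph{The estimate.} Put $b_0=H$, and $b_t=\sum_i\alpha_t^i\beta_i$ for $t\ge1$.
Separating the bonus from the rest of the update gives
\begin{equation}\label{eq:V}
V_h^k(s)=\min\{H+1-h,\ M_h^k(s)+b_t\},\qquad
M_h^k(s):=\sum_{i=1}^t\alpha_t^i\big[r_h^{k^i}+V_{h+1}^{k^i}(s_{h+1}^{k^i})\big].
\end{equation}
In particular $0\le V_h^k\le H+1-h$, so the losses given to the bandits lie in
$[0,1]$.

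\paragraph{The true value.} For a family $F=(F_h^k)$ of functions on $\cS$ with
$F_{H+1}^k=0$, and a map $\psi:\cA_j\to\cA_j$, define
\[
Q_h^k(F,\psi)=\E_{\bm a,s'}\big[r_h(s_h^k,\bm a)+F_{h+1}^k(s')\big],\qquad
(T^\psi F)_h^k(s)=\sum_{i=1}^t\alpha_t^i\,Q_h^{k^i}(F,\psi).
\]
Here $\bm a$ is obtained by drawing from the product of the distributions
$\pi_{l,h}^k(\cdot|s_h^k)$, $l\in[m]$, and applying $\psi$ to coordinate $j$, and
$s'\sim\P_h(\cdot|s_h^k,\bm a)$. We omit $\psi$ when it is the identity. Thus
$T^\psi$ describes one step of $\hat\pi$ from state $s$ and pointer $k$, with player
$j$ applying $\psi$.

Define $U$ by $U_{H+1}^k=0$ and $U=TU$. Then $U_h^k(s)\in[0,H+1-h]$ is the expected
reward that $\hat\pi$ collects from step $h$, state $s$ and pointer $k$, until the
episode ends or it runs out of data. Since rewards are nonnegative,
\begin{equation}\label{eq:U}
J_j(\hat\pi)\ge\frac1K\sum_{k=1}^KU_1^k(s_1).
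\end{equation}
The pointer only moves to earlier episodes, so $U^k$, like $V^k$, is determined before
episode $k$ starts. Hence for $F\in\{U,V\}$, the number $Q_h^k(F)$ is the conditional
mean of $r_h^k+F_{h+1}^k(s_{h+1}^k)\in[0,H]$ given the training history up to $s_h^k$.
We write
\[
\zeta_h^k=r_h^k+U_{h+1}^k(s_{h+1}^k)-Q_h^k(U).
\]

\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, the following hold for all players, all
$\psi\in\Psi$, and all $(s,h,k)$ with $t\ge1$:
\begin{align}
(T^\psi V)_h^k(s)&\le(TV)_h^k(s)+H\xi(A_j,t,\iota),\label{eq:E1}\\
(TV)_h^k(s)&\le M_h^k(s)+\sigma_t,\label{eq:E2}\\
\textstyle\sum_{k'=1}^K\zeta_h^{k'}&\le H\sqrt{K\iota}.\label{eq:E3}
\end{align}
\end{lemma}

\begin{proof}
Fix $(j,s,h,t)$. The visits $k^i$ are stopping times. If there are fewer than $t$ of
them, pad the sequences below with zeros.

The players randomize independently. So the bandit at $(s,h)$ faces, in its $i$-th
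round, a mean loss vector $\ell_i$ that is fixed before its action is drawn and
satisfies $\la\psi\diamond\theta_i,\ell_i\ra=1-Q_h^{k^i}(V,\psi)/H$ for every map
$\psi$. By Assumption \ref{ass}, \eqref{eq:E1} fails with probability at most
$e^{-\iota}$.

Inequalities \eqref{eq:E2} and \eqref{eq:E3} follow from \eqref{eq:azuma} with $R=H$
and $L=2\iota$, taking $v_i=-\alpha_t^i$ and $v_i=1$ respectively. The total failure
probability is at most $mHSK(e^{-\iota}+2e^{-2\iota})\le2\delta/A\le\delta$.
\end{proof}

From now on we fix a training run on which these inequalities hold.

\begin{lemma}[Optimism]\label{lem:opt}
(a) Every $\Psi$-deviation $\phi$ of player $j$ satisfies
$J_j(\phi\diamond\hat\pi)\le\frac1K\sum_{k=1}^KV_1^k(s_1)$.
(b) Whenever $t\ge1$, we have $M_h^k(s)-U_h^k(s)\ge-\sigma_t$.
\end{lemma}

\begin{proof}
Let $\psi\in\Psi\cup\{\id\}$. By \eqref{eq:E1}, \eqref{eq:E2} and \eqref{eq:bonus},
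we have $(T^\psi V)_h^k(s)\le M_h^k(s)+b_t$ for $t\ge1$, and this is trivial for
$t=0$. Also $(T^\psi V)_h^k(s)\le H+1-h$. So \eqref{eq:V} gives
\begin{equation}\label{eq:super}
T^\psi V\le V.
\end{equation}

(a) Execute $\phi\diamond\hat\pi$, and let $k_h$ be the pointer on arrival at step
$h$. Let $Y_h$ be the reward collected before step $h$, plus $V_h^{k_h}(s_h)$. Stop at
the step where $\hat\pi$ runs out of data, or at step $H+1$.

Before stopping, condition on $\tau_h$ and $k_1,\dots,k_h$. This fixes $\psi_h$,
while the next pointer and the recommendations are drawn afresh. Therefore
$Y_{h+1}-Y_h$ has conditional mean $(T^{\psi_h}V-V)_h^{k_h}(s_h)\le0$. At the stopping
step $h$, the estimate equals $H+1-h$, so $Y_h$ is at least the total reward of the
episode. Hence $J_j(\phi\diamond\hat\pi)\le\E Y_1=\frac1K\sum_kV_1^k(s_1)$.

(b) If $U\le V$ at step $h+1$, then $U=TU\le TV\le V$ at step $h$ by
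\eqref{eq:super}. So $U\le TV$ at every step, and \eqref{eq:E2} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $g_h^k=V_h^k(s_h^k)-U_h^k(s_h^k)$ and $G_h=\sum_{k=1}^Kg_h^k$, so that
$G_{H+1}=0$. By \eqref{eq:U} and Lemma \ref{lem:opt}(a), player $j$ gains at most
$G_1/K$ from any $\Psi$-deviation.

Fix a pair $(s,h)$ that is visited $n\ge1$ times in training. The definitions of $M$
and $U$ use the same weights. After $t$ visits, their difference at $(s,h)$ is
therefore the running average $\bar x_t$ of
\[
x_i=r_h^{k^i}+V_{h+1}^{k^i}(s_{h+1}^{k^i})-Q_h^{k^i}(U)=g_{h+1}^{k^i}+\zeta_h^{k^i}.
\]
By \eqref{eq:V}, we have $g_h^{k^{t+1}}\le\bar x_t+b_t$ for $0\le t<n$. Summing and
applying Lemma \ref{lem:avg}(b),
\[
\sum_{i=1}^ng_h^{k^i}
\le\Big(1+\frac1H\Big)\sum_{i=1}^nx_i-\Big(1+\frac nH\Big)\bar x_n+\sum_{t=0}^{n-1}b_t
\le\Big(1+\frac1H\Big)\sum_{i=1}^nx_i+H+3\sum_{t=1}^nb_t .
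\]
The last step uses Lemma \ref{lem:opt}(b) at $k=K+1$, which gives
$-(1+n/H)\bar x_n\le2n\sigma_n\le2\sum_{t=1}^nb_t$.

Now sum over the states, whose visit counts $n_s$ add up to $K$. With \eqref{eq:E3},
\[
G_h\le\Big(1+\frac1H\Big)\big(G_{h+1}+H\sqrt{K\iota}\big)+SH
+3\sum_s\sum_{t=1}^{n_s}b_t .
\]
By \eqref{eq:bonus}, the monotonicity of $\xi$ in $B$, and concavity,
\[
\sum_s\sum_{t=1}^{n_s}b_t\le C\sum_s\Big(H\,\Xi(A,n_s,\iota)+\sqrt{8H^3n_s\iota}\Big)
\le C\Big(HS\,\Xi(A,K/S,\iota)+\sqrt{8H^3SK\iota}\Big).
\]
Iterating over $h$ and using $(1+1/H)^H\le e$, we obtain
\[
\frac{G_1}K\le\cO\bigg(\frac{H^2S}K\,\Xi(A,K/S,\iota)+\sqrt{\frac{H^5S\iota}K}
+\frac{H^2S}K\bigg).
\]
If $K\ge S$, the second term absorbs the third. If $K<S$, the theorem already follows
from $\Gap_\Psi(\hat\pi)\le H$.
\end{proof}

\section{Proofs for MDPs and Two-player Zero-sum MGs}

\begin{proof}[Proof of Corollary \ref{cor:zs}]
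We use the usual reduction, as in \cite{JLWY}. Let $J_j^\dagger$ be the best-response
value of player $j$ against her opponent's output policy. It does not depend on
whether the pointers are shared. Every joint policy has $J_1+J_2=H$. So the two
players' best-response gains add up to $J_1^\dagger+J_2^\dagger-H$, both under
$\hat\pi$ and under $\hat\pi_1\times\hat\pi_2$. Under the product policy each gain is
nonnegative. Hence
$\Gap_{\ext}(\hat\pi_1\times\hat\pi_2)\le2\Gap_{\ext}(\hat\pi)$.

For $m=1$, the suboptimality of $\hat\pi$ equals $\Gap_{\ext}(\hat\pi)$.
\end{proof}

\section{Adversarial Bandit with Weighted External and Swap Regret}
\label{app:bandit}

Let $w_1=1$ and $w_{i+1}=w_i(H+i)/i$, so that $\alpha_t^i=\alpha_tw_i/w_t$. Given step
sizes $\eta_t$, put $\lambda_t=\eta_t/w_t$. We consider exponential weights over
$\Psi$, starting from the uniform distribution $p_1$. In round $t$ the learner plays a
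stationary distribution $\theta_t=\E_{\psi\sim p_t}[\psi\diamond\theta_t]$, and then
sets
\[
\hat\ell_t(a)=\frac{\tilde\ell_t\,\I\{a=a_t\}}{\theta_t(a)+\eta_t},\qquad
p_{t+1}(\psi)\propto\exp\Big(-\lambda_t\sum_{i=1}^tw_i
\la\psi\diamond\theta_i,\hat\ell_i\ra\Big).
\]
Both subroutines of \cite{JLWY}, with their exploration parameter $\gamma_t$ equal to
$\eta_t$, are instances of this rule.
\begin{itemize}
\item For $\Psi=\ext$, it reads
$\theta_{t+1}(a)\propto\exp(-\lambda_t\sum_iw_i\hat\ell_i(a))$. This is FTRL.
\item For $\Psi=\sw$, we have
$\la\psi\diamond\theta_i,\hat\ell_i\ra=\sum_a\theta_i(a)\hat\ell_i(\psi(a))$. Under
$p_{t+1}$ the values $\psi(a)$ are therefore independent, with laws
$\tilde\theta_{t+1}(\cdot|a)\propto
\exp(-\lambda_t\sum_iw_i\theta_i(a)\hat\ell_i(\cdot))$, and $\theta_{t+1}$ is
stationary for this $B\times B$ matrix. This is FTRL\_swap.
\end{itemize}

\begin{theorem}\label{thm:bandit}
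Let $\eta_t=\eta/\sqrt t$ for some $\eta>0$, and let $L\ge\max\{1,\log|\Psi|\}$. For
each $t\ge1$, with probability at least $1-(|\Psi|+1)e^{-L}$,
\[
\mathcal R_\Psi(t)\le6B\eta_t+\frac{10HL}{t\eta_t}+2\sqrt{\frac{HL}t}.
\]
\end{theorem}

We first deduce the explicit rates and then prove the theorem.

\begin{proof}[Proof of Corollary \ref{cor:rates}]
Take $L=3\iota$ for $\ext$ and $L=3B\iota$ for $\sw$. Since $\log B\le\iota$, we have
$\log|\Psi|\le L/3$. So the failure probability in Theorem \ref{thm:bandit} is at most
$2e^{-2\iota}\le e^{-\iota}$. In both cases the stated step size is
$\eta_t=\sqrt{HL/(Bt)}$. Thus Assumption \ref{ass} holds with
$\xi(B,t,\iota)=18\sqrt{HBL/t}$ and $\Xi(B,n,\iota)=36\sqrt{HBLn}$.

With $B=A_j$, the stated bonus lies between $19\sqrt{H^3BL/t}$ and
$20\sqrt{H^3BL/t}$. By Lemma \ref{lem:avg}(a) it satisfies \eqref{eq:bonus} with
$C=3$, and Theorem \ref{thm:main} gives both rates.
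\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bandit}]
We may assume $\eta_t\le1$, because $\mathcal R_\Psi(t)\le1$. We compare the learner
with the enlarged vectors $c_i^\psi=\psi\diamond\theta_i+3\eta_i\bm1$. The extra term
pays for both the bias and the variance of $\hat\ell_i$.

\emph{Step 1: a pathwise bound.} Define
\[
R_n(\psi)=\sum_{i=1}^nw_i\big(\tilde\ell_i\I\{i>H\}-\la c_i^\psi,\hat\ell_i\ra\big),
\qquad Z_n=\frac1{|\Psi|}\sum_{\psi\in\Psi}e^{\lambda_nR_n(\psi)},
\]
so that $p_{n+1}\propto e^{\lambda_nR_n}$. We claim that $Z_n\le1$ for all $n\ge1$.
For $n\le H$ this holds because $R_n\le0$.

Let $n>H$. Put $u=\hat\ell_n(a_n)$,
$X(\psi)=\la\psi\diamond\theta_n,\hat\ell_n\ra\in[0,u]$, and
\[
\mu=\lambda_{n-1}w_n=\eta_{n-1}\frac{H+n-1}{n-1}\le2\eta_{n-1}\le4\eta_n .
\]
Stationarity gives $\E_{p_n}X=\theta_n(a_n)u=\tilde\ell_n-\eta_nu\le1$, and so
$\E_{p_n}X^2\le u$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,
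\[
\E_{p_n}e^{-\mu X}\le\exp\big(-\mu\E_{p_n}X+\mu^2u/2\big)
\le\exp\big(-\mu(\tilde\ell_n-3\eta_nu)\big).
\]
As $\lambda_{n-1}\ge\lambda_n$, Jensen's inequality now gives
\[
Z_n^{\lambda_{n-1}/\lambda_n}\le\frac1{|\Psi|}\sum_\psi e^{\lambda_{n-1}R_n(\psi)}
=Z_{n-1}\,\E_{p_n}e^{\mu(\tilde\ell_n-3\eta_nu-X)}\le Z_{n-1}\le1,
\]
which proves the claim by induction. In particular,
$\lambda_tR_t(\psi)\le\log|\Psi|\le L$ for every $\psi$. Multiplying by
$\alpha_t/\eta_t$,
\begin{equation}\label{eq:path}
\sum_{i=1}^t\alpha_t^i\tilde\ell_i\I\{i>H\}\le
\sum_{i=1}^t\alpha_t^i\la c_i^\psi,\hat\ell_i\ra+\frac{\alpha_tL}{\eta_t}.
\end{equation}

\emph{Step 2: an exponential moment.} Fix $\psi$, and for $i\le t$ let
$z_i=\frac{\eta_t\alpha_t^i}{4\alpha_t}c_i^\psi$. The entries of $z_i$ are nonnegative
and at most $\eta_t(1+3\eta_i)/4\le\eta_i$. Thus $y=z_i(a_i)\tilde\ell_i\le\eta_i$,
and
\[
\la z_i,\hat\ell_i\ra=\frac y{\theta_i(a_i)+\eta_i}\le\frac y{\theta_i(a_i)+y}
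\le\log\Big(1+\frac y{\theta_i(a_i)}\Big).
\]
Given the past and $\ell_i$, the mean of $e^{\la z_i,\hat\ell_i\ra}$ is therefore at
most $1+\la z_i,\ell_i\ra\le e^{\la z_i,\ell_i\ra}$. Hence
$\E\exp(\sum_{i\le t}\la z_i,\hat\ell_i-\ell_i\ra)\le1$. By Markov's inequality and a
union bound, with probability at least $1-|\Psi|e^{-L}$,
\begin{equation}\label{eq:moment}
\sum_{i=1}^t\alpha_t^i\la c_i^\psi,\hat\ell_i-\ell_i\ra\le\frac{4\alpha_tL}{\eta_t}
\qquad\text{for all }\psi\in\Psi .
\end{equation}

\emph{Step 3: conclusion.} By \eqref{eq:azuma}, with probability at least $1-e^{-L}$
we have $\sum_i\alpha_t^i(\la\theta_i,\ell_i\ra-\tilde\ell_i)\le\sqrt{HL/t}$. By Lemma
\ref{lem:avg}(a), the rounds $i\le H$ have total weight at most
$\min\{1,H/t\}\le\sqrt{HL/t}$. Together with \eqref{eq:path} and \eqref{eq:moment},
this gives, for all $\psi\in\Psi$,
\[
\sum_{i=1}^t\alpha_t^i\la\theta_i,\ell_i\ra\le
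\sum_{i=1}^t\alpha_t^i\la c_i^\psi,\ell_i\ra+\frac{5\alpha_tL}{\eta_t}
+2\sqrt{\frac{HL}t}.
\]
The theorem follows because
$\la c_i^\psi,\ell_i\ra\le\la\psi\diamond\theta_i,\ell_i\ra+3B\eta_i$,
$\sum_i\alpha_t^i\eta_i\le2\eta_t$ and $\alpha_t\le2H/t$.
\end{proof}

\end{document}
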